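# THE NUISANCE COST OF USER-LEVEL PRIVATE INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private residual-product test can bound its factors and remain orthogonal, or clip the finished score and lose orthogonality. When one user contributes $d$ records, clipping carries order $\sqrt d$ times more signal per unit of sensitivity. We ask how many nuisance regressions it takes to have both properties. If a user's records may be dependent, the answer is $\exp\{\Theta(\sqrt d)\}$. At almost every null law, an orthogonal score with $r$ nuisances has rank at most $r/2$. Near the uniform law, its best signal at unit bound has order $\min\{\log r,\sqrt d\}$, with sharp leading term $(2/\pi)\log r$ below saturation. The same quantity determines the sample complexity of all centrally and locally private tests that use $r\gtrsim d^4$ exact regressions to detect weak effects. With conditionally independent labels, $2d$ regressions suffice. The proof also identifies $2/\pi$ as the asymptotic constant in Pisier's $K$-convexity inequality.

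## 1 INTRODUCTION

Orthogonal scores make inference insensitive, to first order, to errors in fitted nuisance functions (Chernozhukov et al., 2018). Privacy requires a bound on each contribution. Anonymous (2026) shows that clipping a completed residual product can destroy orthogonality, and calls this the modularity trap. That paper's remedy, the Prediction-Bounded Orthogonal Score (PBOS), multiplies the label residual by a bounded, centered multiplier. With one record per person, both placements have the same sensitivity bound and use two nuisance fits.

The comparison changes when a person contributes many records, as an author does in a text audit. A sum of $d$ bounded products has range of order $d$, although its typical size may be $\sqrt d$. Clipping the user's total exploits this concentration but reintroduces the trap. Summing PBOS over records avoids the trap and needs $\sqrt d$ times as much privacy noise.

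One might hope to repair the clipped total with a few more fits, such as new centers, a variance, or a skewness correction. We show that each fit buys very little. Two nuisances pay for at most one product of centered factors (Theorem 1), and the signal of a bounded score grows only logarithmically in the number of products (Theorem 2). Polynomially many regressions therefore recover a factor of order $\log d$ out of the available $\sqrt d$.

For weak effects, abandoning orthogonal scores does not help. Theorem 3 gives matching bounds over all private tests with a budget of regressions. The cost comes from unknown dependence within a user: it disappears when the labels are conditionally independent (Proposition 4).

## 2 RELATED WORK

Residual products underlie the generalized covariance measure (Shah & Peters, 2020) and its private version (Kalemaj et al., 2024). The closest result is the affinity theorem of Anonymous (2026), which concerns scalar maps applied to a given score. Here the score and its nuisances may both be redesigned. Kormos & van der Vaart (2026) preserve double robustness under a fixed local mechanism. Exploiting the concentration of user totals is standard in user-level privacy (Levy et al., 2021; Agarwal et al., 2024). These works do not treat the number of nuisances as a resource.

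The relation between orthogonality and influence functions (Newey, 1994; Chen et al., 2026) anticipates the first step of Theorem 1; the rank bound is our addition. Our testing lower bound hides mixtures across contexts, as in structure-agnostic estimation (Balakrishnan et al., 2023), and uses moment-matching duality in the tradition of Lepski et al. (1999). Structure-agnostic bounds limit the accuracy of prescribed regressions. We make the regressions exact, let the analyst choose them, and limit their number.

The logarithm comes from Banach space theory. Pisier (1980) bounded the Rademacher projection of a $k$-dimensional space by $C\log k$, and Bourgain (1984) proved this order sharp; see Iyer et al. (2020). Up to a constant, Lemma B.2 follows from Pisier's inequality. The complex product in Section 4.4 and the use of random sparsification are Bourgain's. We obtain the sharp constant through a different extremal function and a variant of the classical interpolation proof of Bernstein's inequality.

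## 3 PROBLEM FORMULATION

A user contributes labels $Y\in\Omega=\{-1,1\}^d$, directional scores $Z\in\Omega$, and a Euclidean context $N$. Given $N$, let $\mu$ and $\nu$ be the laws of $Y$ and $Z$. Their coordinates may be dependent. Write
$$U=Y-\mathbb E_\mu Y,\qquad V=Z-\mathbb E_\nu Z,\qquad T=\langle U,V\rangle .$$
The conditional joint law is
$$(1+\theta T)\,\mu\otimes\nu,\qquad 0\le\theta\le 1/(4d). \tag{1}$$
This path linearizes the logistic tilt $e^{\theta T}$ and keeps both marginals fixed. Conditional independence is $\theta=0$. We write $\mathbb E_{\mu\nu}$ for expectation under $\mu\otimes\nu$. The uniform law is $\mu_0$, and $\mathbb E_0$ refers to $P_0=\mu_0\otimes\mu_0$.

A *score with $r$ nuisances* is a family $F_\eta:\Omega^2\to[-1,1]$, $\eta\in H\subset\mathbb R^r$, evaluated at a frozen fit $\widehat\eta(N)$. We assume that $H$ is a countable union of smooth submanifolds on each of which $\eta\mapsto F_\eta$ is $C^\infty$. This includes all smooth families and all semialgebraic families, and hence hard clipping.

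Call $\eta$ an *anchor* for $(\mu,\nu)$ if the score is centered and orthogonal there:
$$\mathbb E_{\mu\nu}F_\eta=0,\qquad \mathbb E_{\mu\nu}F_{\eta'}=o(|\eta'-\eta|)\quad\text{as }\eta'\to\eta\text{ in }H .$$
Anchors may depend on both laws in any way. Under (1), the mean at an anchor is $\theta\,\mathbb E_{\mu\nu}[F_\eta T]$, and replacing a user changes the score sum by at most 2. We therefore define the *gain*
$$\Gamma(\mu,\nu)=\sup_{\text{anchors }\eta}|\mathbb E_{\mu\nu}[F_\eta T]|,$$
with value zero if there is no anchor. At the uniform pair, the normalized sum of recordwise products is $T/d$ and has gain 1. The corresponding signal of $\mathrm{clip}_1(T/\sqrt d)$ has order $\sqrt d$.

"Almost every" refers to Lebesgue measure on pairs $(\mu,\nu)$. Some exceptional set is unavoidable, since a fixed function can be centered at one particular law without any fitting. Let $G(r,d)$ be the supremum of all $g$ such that some score with $r$ nuisances has $\Gamma\ge g$ on a non-null subset of every neighborhood of $(\mu_0,\mu_0)$. Logarithms are natural, and $c,C$ denote positive constants.

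## 4 NUISANCE COUNT AND PRIVATE INFERENCE

The number of nuisances limits the rank of a score, and rank limits its signal. Duality then carries this limit to arbitrary tests.

### 4.1 ORTHOGONALITY LIMITS RANK

**Theorem 1** (Two nuisances per product). *Fix a score with $r$ nuisances. For almost every $(\mu,\nu)$, every anchor $\eta$ satisfies*
$$F_\eta(y,z)=\sum_{\ell=1}^{k}f_\ell(y)g_\ell(z),\qquad k\le r/2,\qquad \mathbb E_\mu f_\ell=\mathbb E_\nu g_\ell=0 .$$
*The same holds for any two finite alphabets.*

*Proof sketch.* By Sard's theorem, anchors almost always center every row and column of $F_\eta$. For a matrix of rank $k$, this imposes $2k$ independent equations on $(\mu,\nu)$. Satisfying them on a non-null set takes at least $2k$ parameters. Appendix A gives the proof. □

With two nuisances, the score must be a single product of centered factors. For one binary label, this is the form of PBOS.

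The count is attained. Given a kernel $K=\sum_{\ell\le k}c_\ell f_\ell(y)g_\ell(z)$, put
$$K^\circ_{a,b}=\sum_\ell c_\ell\{f_\ell(y)-a_\ell\}\{g_\ell(z)-b_\ell\},\qquad F_{a,b}=\frac{K^\circ_{a,b}}{\max\{1,\|K^\circ_{a,b}\|_\infty\}}. \tag{2}$$
This is a semialgebraic score with $2k$ nuisances, and
$$\mathbb E_{\mu\nu}K^\circ_{a,b}=\sum_\ell c_\ell(\mathbb E_\mu f_\ell-a_\ell)(\mathbb E_\nu g_\ell-b_\ell).$$
Thus the regression values $a_\ell=\mathbb E_\mu f_\ell$ and $b_\ell=\mathbb E_\nu g_\ell$ form an anchor at every pair, with a product remainder.

### 4.2 FROM RANK TO SIGNAL

A centered vector $U$ is $\sigma$-subgaussian if $P(|\langle w,U\rangle|>\sigma x)\le2e^{-x^2/2}$ for all unit vectors $w$ and all $x\ge0$.

**Theorem 2** (The logarithmic gain law). *There are universal constants $c,C$ such that, for $r\ge2$ and $d\ge1$,*
$$c\min\{\log r,\sqrt d\}\le G(r,d)\le\min\Big\{\frac2\pi\log r+2,\ \sqrt d\Big\}. \tag{3}$$
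*If $r\to\infty$ and $\log r=o(\sqrt d)$, then*
$$G(r,d)=\Big(\frac2\pi+o(1)\Big)\log r. \tag{4}$$
*Scores of the form (2) attain both lower bounds. Moreover, every score has $\Gamma(\mu,\nu)\le C\sigma^2\log r$ at almost every pair for which $U$ and $V$ are $\sigma$-subgaussian.*

*Proof sketch.* Regard the mean of a rank-$k$ score as a function of the correlation $\rho$ between $Y_j$ and $Z_j$. It is bounded by 1 for real $\rho$ and by $\sqrt k$ on the complex unit disc. These two bounds limit its derivative at zero. The function $\sin(\tau\operatorname{artanh}\rho)$ is asymptotically extremal. Evaluating it at a slightly shrunken sample correlation and sampling its monomials gives the matching kernel. Appendix B contains both arguments. □

Recovering a fixed fraction of the clipped total's signal thus requires $\exp\{\Omega(\sqrt d)\}$ nuisances. The last assertion extends this to almost every law with $O(1)$-subgaussian residuals, the setting in which clipping at $\sqrt d$ is most attractive.

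### 4.3 THE COST FOR EVERY PRIVATE TEST

Fix $L\ge3$. Consider iid users following (1), with an arbitrary law of $N$ and arbitrary conditional marginals satisfying, at every context,
$$\mathbb E_{\mu\nu}T^2\ge d/L,\qquad \mathbb E_{\mu\nu}T^4\le Ld^2. \tag{5}$$

A *test with $r$ regressions* first requests $r$ functions of the form $\mathbb E[f(Y,N)\mid N]$ or $\mathbb E[g(Z,N)\mid N]$. Each request is chosen deterministically and may depend on earlier answers. The answers are exact and consume no privacy budget.

The test then applies any randomized private procedure to $m$ users. Central privacy means $\varepsilon$-differential privacy under replacement of one user. Local privacy means that each user sends one $\varepsilon$-private message, which may depend on earlier messages. Let $m_{\rm cen}$ and $m_{\rm loc}$ be the least sample sizes that distinguish effect 0 from effect $\theta$ with both errors at most $1/3$ throughout the model.

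**Theorem 3** (Sample complexity with $r$ regressions). *Let $r\ge Cd^4$, $0<\theta\le r^{-5}$, and $0<\varepsilon\le1$. With $\kappa=\min\{\log r,\sqrt d\}$,*
$$m_{\rm cen}\asymp\frac1{\theta^2d}+\frac1{\varepsilon\theta\kappa},\qquad m_{\rm loc}\asymp\frac1{\varepsilon^2\theta^2\kappa^2}.$$
*If the conditional marginals are known completely, the same formulas hold with $\kappa=\sqrt d$. All constants depend only on $L$.*

*Proof sketch.* A centered sparse kernel with Laplace noise gives the upper bounds. For the lower bounds, duality splits the alternative's perturbation into a part of norm $O(\theta\log r)$ and a part invisible to the regressions. We reproduce the second part by mixing conditionally independent contexts. Appendix C gives the construction. □

For $r$ polynomial in $d$, local testing needs order $d/\log^2d$ times as many users as it does with known marginals. Centrally, the loss appears when the privacy term dominates.

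Some restriction to weak effects is necessary. Given the $2d$ means, clipping $T$ at level $B$ has bias at most $2Ld^2/B^3$ under either hypothesis. Taking $B\asymp(d/\theta)^{1/3}$ gives the local upper bound with $(\theta d^2)^{1/3}$ in place of $\kappa$, which is better for large $\theta$.

### 4.4 INDEPENDENT LABELS

For $x\in[-1,1]^d$, define the multi-affine polynomial
$$R_\lambda(x)=\operatorname{Im}\prod_{j=1}^d(1+i\lambda x_j). \tag{6}$$
It behaves like $\lambda\sum_jx_j$ on typical inputs and is bounded by 2 whenever $0<\lambda\le d^{-1/2}$.

**Proposition 4** (No exponential cost under independence). *Suppose that (5) holds and the coordinates of $Y$ are independent under $\mu$. For $\lambda=c/\sqrt d$, with $c$ depending only on $L$, the score*
$$F_{p,g}(y,z)=\tfrac12R_\lambda\big(\{(y_j-p_j)(z_j-g_j)/4\}_{j\le d}\big),\qquad p,g\in[-1,1]^d,$$
*has an anchor at $(\mathbb E_\mu Y,\mathbb E_\nu Z)$ and gain of order $\sqrt d$.*

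*Proof sketch.* The mean of each higher-order monomial contains at least three prediction errors. Appendix C.1 computes the signal. □

For $d\ge2$, these laws form a null set, so there is no conflict with Theorem 1.

## 5 NUMERICAL CONSEQUENCES

The largest signal of any function bounded by 1 is $\mathbb E_0|T|\approx\sqrt{2d/\pi}$, attained by the sign of the total. By (3), gain $g$ requires $r\ge\exp\{\pi(g-2)/2\}$. The table evaluates this bound, rounded down; it involves no simulation.

| Records per user | Largest signal | Nuisances needed for 50% | Nuisances needed for 90% |
|---|---|---|---|
| 256 | 12.7 | $9\times10^2$ | $2\times10^6$ |
| 1,024 | 25.5 | $2\times10^7$ | $2\times10^{14}$ |
| 4,096 | 51.0 | $10^{16}$ | $9\times10^{29}$ |

## 6 DISCUSSION

For one record, bounding and centering the factors resolves the modularity trap. For a user with many records, an analyst who wants exact orthogonality must accept most of the recordwise noise, fit exponentially many nuisances, or restrict the dependence within users. Proposition 4 shows how much the third choice can save.

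Theorem 3 leaves open the transition between $\theta=r^{-5}$ and $\theta\approx d^{-2}$, as well as guarantees averaged over a random choice of regressions. Its upper bounds treat the regressions as given, so the cost of learning them privately is additional. We do not claim computational efficiency for the normalization in (2).

## A PROOF OF THE RANK THEOREM

It suffices to treat anchors in one smooth piece $H'$ of $H$, of dimension $r'\le r$. Let $\mathcal P$ be the product of the two open probability simplices, and let $n=\dim\mathcal P$. View $F_\eta$ as a matrix and put $M(\mu,\nu,\eta)=\mu^\top F_\eta\nu$. Call a triple *degenerate* if $F_\eta\nu=0$ and $\mu^\top F_\eta=0$.

**Anchors are almost always degenerate.** The differential of $M$ in $\mu$ vanishes exactly when $F_\eta\nu$ is a constant vector. If $M=0$, that constant is zero. The same holds for $\nu$. Hence the nondegenerate triples with $M=0$ form a smooth hypersurface $\Sigma\subset\mathcal P\times H'$ on which $\partial_{\mu,\nu}M\ne0$.

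At a point of $\Sigma$ where $\eta$ is an anchor, $\partial_\eta M=0$ along $H'$. The tangent space of $\Sigma$ is then $\ker(\partial_{\mu,\nu}M)\times T_\eta H'$, which projects onto a proper subspace of the tangent space of $\mathcal P$. Thus $(\mu,\nu)$ is a critical value of the projection $\Sigma\to\mathcal P$. By Sard's theorem, these values form a null set.

**Degenerate triples almost always have small rank.** Fix an integer $k>r/2$ and sets $I,J$ of $k$ rows and $k$ columns. On the open set where the $I\times J$ minor of $F_\eta$ is nonzero, define
$$\Phi(\mu,\nu,\eta)=\big((F_\eta\nu)_I,\ (\mu^\top F_\eta)_J\big)\in\mathbb R^{2k}.$$
At a zero of $\Phi$, the linear map $h\mapsto(F_\eta h)_I$ is onto and vanishes at $\nu$. It is therefore still onto when restricted to the complementary hyperplane $\sum_zh(z)=0$, which is the tangent space of the simplex. The second block behaves in the same way.

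The first block does not involve $\mu$, and the second does not involve $\nu$. Hence $\Phi$ is a submersion at its zeros. Its zero set is empty or a manifold of dimension $n+r'-2k<n$, whose projection to $\mathcal P$ is null. Every degenerate triple of rank greater than $r/2$ lies in one of these finitely many zero sets.

Outside the exceptional sets, every anchor therefore gives a matrix of rank at most $r/2$ with centered columns and rows. A rank factorization takes its factors from the column and row spaces, so those factors are centered. □

## B PROOFS FOR THE GAIN LAW

### B.1 UPPER BOUNDS

For $k\ge1$, set
$$\Lambda(k)=\frac4\pi\big(1+\operatorname{arsinh}\sqrt k\big)\le\frac2\pi\log k+2.4 .$$
The inequality uses $\operatorname{arsinh}\sqrt k\le\frac12\log k+\log(1+\sqrt2)$.

**Lemma B.1** (Derivative bound). *If $\varphi(\rho)=\sum_ja_j\rho^j$ satisfies $\sum_j|a_j|\le\sqrt k$ and $|\varphi|\le1$ on $(-1,1)$, then $|\varphi'(0)|\le\Lambda(k)$.*

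*Proof.* Let $a=\pi/4$. The function $\tanh$ maps the strip $|\operatorname{Im}w|<a$ into the unit disc. Thus $\psi(w)=\varphi(\tanh w)$ is holomorphic in the strip, continuous and bounded by $\sqrt k$ on its closure, and bounded by 1 on $\mathbb R$.

For $\tau>0$, integrate $\psi(w)/(w^2\cos\tau w)$ around the rectangle $|\operatorname{Re}w|\le n\pi/\tau$, $|\operatorname{Im}w|\le a$. On the vertical sides $|\cos\tau w|\ge1$, so their contribution vanishes as the integer $n$ grows. On the horizontal sides $|\cos\tau w|\ge\sinh\tau a$.

The residue at zero is $\varphi'(0)$. The residue at $(j+\frac12)\pi/\tau$ has modulus at most $\tau/\{\pi^2(j+\frac12)^2\}$, and these bounds sum to $\tau$ over $j\in\mathbb Z$. Therefore
$$|\varphi'(0)|\le\tau+\frac{\sqrt k}{\pi\sinh\tau a}\int_{\mathbb R}\frac{dx}{x^2+a^2}=\tau+\frac{\sqrt k}{a\sinh\tau a}.$$
Choose $\tau$ so that $\sinh\tau a=\sqrt k$. □

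**Lemma B.2** (Signal of a low-rank kernel). *Let $X,X'$ be independent and either both uniform on $\Omega$ or both standard Gaussian in $\mathbb R^d$. If $F=\sum_{\ell\le k}f_\ell\otimes g_\ell$ has bounded measurable factors and $|F|\le1$ everywhere, then*
$$|\mathbb E[F(X,X')\langle X,X'\rangle]|\le\Lambda(k).$$

*Proof.* Let $(h_\alpha)$ be the orthonormal Walsh or Hermite basis, and put $c_\alpha=\mathbb E[F(X,X')h_\alpha(X)h_\alpha(X')]$. These are the diagonal entries of an operator with rank at most $k$ and Hilbert–Schmidt norm at most 1. Its trace norm, and hence $\sum_\alpha|c_\alpha|$, is at most $\sqrt k$.

Set $\varphi(\rho)=\sum_\alpha c_\alpha\rho^{|\alpha|}$. For real $|\rho|<1$, the noise-operator identity applied to each product $f_\ell\otimes g_\ell$ gives $\varphi(\rho)=\mathbb EF(X,X_\rho)$, where $X_\rho$ is a $\rho$-correlated copy of $X$. Hence $|\varphi(\rho)|\le1$. Since $\varphi'(0)=\mathbb E[F\langle X,X'\rangle]$, Lemma B.1 applies. □

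*Proof of the upper bounds in Theorem 2.* Outside a null set, every anchored kernel has rank at most $r/2$. As $(\mu,\nu)\to(\mu_0,\mu_0)$, the signed measure $T\,\mu\otimes\nu$ converges in $\ell_1$ to $\langle y,z\rangle P_0$. Uniformly over these kernels, the signal is therefore at most $\Lambda(r/2)+o(1)$ and at most $\mathbb E_0|T|+o(1)$. Now use $\Lambda(r/2)\le\frac2\pi\log r+2$ and $\mathbb E_0|T|\le\sqrt d$.

For the last assertion we use van Handel (2025, Corollary 1.2): there is a universal $c_0$ such that every $\sigma$-subgaussian vector $U$ can be coupled with a standard Gaussian $X$ so that $U=c_0\sigma\,\mathbb E[X\mid U]$. Couple $V$ with $X'$ in the same way, independently, and define
$$\widetilde F(x,x')=\sum_{y,z}F_\eta(y,z)\,P(Y=y\mid X=x)\,P(Z=z\mid X'=x').$$
This kernel is bounded by 1 and has rank at most $r/2$. Conditioning first on $(Y,Z)$ and then on $(X,X')$ gives
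$$\mathbb E[F_\eta T]=c_0^2\sigma^2\,\mathbb E[F_\eta(Y,Z)\langle X,X'\rangle]=c_0^2\sigma^2\,\mathbb E[\widetilde F(X,X')\langle X,X'\rangle].$$
Apply Lemma B.2. □

### B.2 MATCHING KERNELS

Write $\chi_S(x)=\prod_{j\in S}x_j$. For $R=\sum_Sc_S\chi_S$, let $\|R\|_*=\sum_S|c_S|$. This norm is submultiplicative for functions on the cube.

**Lemma B.3** (Sparsification). *For $\zeta>0$ and a multi-affine $R$ in $n$ variables, some linear combination $K$ of at most $\lceil4n\|R\|_*^2/\zeta^2\rceil$ monomials of $R$ satisfies $|K-R|\le\zeta$ on $[-1,1]^n$.*

*Proof.* Draw $k$ sets independently with probabilities $|c_S|/\|R\|_*$, and average the functions $\|R\|_*\operatorname{sign}(c_S)\chi_S$. By Hoeffding's inequality, the probability of error above $\zeta$ at some vertex is at most $2^{n+1}\exp\{-k\zeta^2/(2\|R\|_*^2)\}$. This is below 1 for the stated $k$. A multi-affine function attains its extremes at vertices. □

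*Proof of the lower bounds in Theorem 2.* Let $\tau\ge4$, $n=\min\{d,\lfloor\tau^3\rfloor\}$, and $\gamma=1-1/\tau$. On $\{-1,1\}^n$, define
$$R(x)=h(\gamma\bar x),\qquad h(\rho)=\sin(\tau\operatorname{artanh}\rho),\qquad\bar x=\frac1n\sum_jx_j .$$
Then $R$ is odd and $|R|\le1$. On the unit disc, $|\operatorname{Im}\operatorname{artanh}\rho|<\pi/4$, so $|h|\le e^{\pi\tau/4}$. Cauchy's estimate gives the same bound for every Taylor coefficient of $h$. Since $\|\bar x\|_*=1$,
$$\|R\|_*\le\frac{e^{\pi\tau/4}}{1-\gamma}=\tau e^{\pi\tau/4}.$$

Next, $\rho h(\rho)\ge\tau\rho^2-\tau^3\rho^4$ on $(-1,1)$. Both sides are even. For $0\le\rho\le\frac12$, use $\sin w\ge w-w^3/6$ and $\rho\le\operatorname{artanh}\rho\le4\rho/3$. For $\rho>\frac12$, the right side is below $-1$. Uniform signs satisfy $\mathbb E\bar x^2=1/n$ and $\mathbb E\bar x^4\le3/n^2$, so
$$\mathbb E[R(x)\,n\bar x]\ge\tau-1-3\tau^3/n .$$

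Apply Lemma B.3 with $\zeta=n^{-1/2}$. The resulting $K$ has at most $5\tau^8e^{\pi\tau/2}$ monomials, none of them constant. Since $\mathbb E|n\bar x|\le\sqrt n$,
$$\|K\|_\infty\le1+n^{-1/2},\qquad\mathbb E[K(x)\,n\bar x]\ge\tau-2-3\tau^3/n. \tag{B.1}$$

Substitute $x_j=y_jz_j$, so that $\chi_S(x)=\chi_S(y)\chi_S(z)$, and form the score (2). It uses at most $r$ nuisances whenever
$$\tau\le\tau_r:=\frac2\pi(\log r-8\log\log r-3).$$
At the uniform pair, its anchor is $a=b=0$, and coordinates beyond $n$ contribute no signal. Its signal there is at least
$$\frac{\tau-2-3\tau^3/n}{1+n^{-1/2}}$$
whenever this is positive. The anchor and its signal vary continuously with $(\mu,\nu)$, so this is also a lower bound on $G(r,d)$.

Taking $\tau=\tau_r$ proves (4), because $3\tau^3/n\le\max\{4,3\tau^3/d\}=o(\tau)$. For (3), take $\tau=\min\{\tau_r,\sqrt d/3\}$. If $\tau\ge18$, the bound is at least $\tau/6$. Otherwise $\min\{\log r,\sqrt d\}$ is bounded by a universal constant, and $K=y_1z_1$ gives gain 1 with two nuisances. □

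### B.3 THE CONSTANT IN PISIER'S INEQUALITY

**Corollary B.4.** *Let $\mathsf K_k$ be the supremum, over real $k$-dimensional normed spaces $E$ and all $n$, of the norm of $f\mapsto\sum_j\widehat f(\{j\})x_j$ on $L^2(\{-1,1\}^n;E)$. Then, as $k\to\infty$,*
$$\tfrac2\pi\log k-O(\log\log k)\le\mathsf K_k\le\tfrac2\pi\log k+2.4 .$$

*Proof.* For unit vectors $f\in L^2(E)$ and $g\in L^2(E^*)$, put $\varphi(\rho)=\sum_S\rho^{|S|}\langle\widehat g(S),\widehat f(S)\rangle$. Noise operators are contractions, so $|\varphi|\le1$ on $(-1,1)$. John's theorem supplies a Euclidean norm within a factor $\sqrt k$ of the norm of $E$. Cauchy–Schwarz and Parseval then bound the absolute coefficient sum by $\sqrt k$. Lemma B.1 gives the upper bound.

For the lower bound, take $K$ from (B.1) with $\tau=\tau_k$ and $n=\lfloor\tau^3\rfloor$. Let $E$ be the span of its monomials with the supremum norm, embedded in a $k$-dimensional space. Define $f(x)\in E$ by $f(x)(z)=K(x_1z_1,\dots,x_nz_n)$. For every $x$, this vector has norm $\|K\|_\infty\le1+n^{-1/2}$, while the projection of $f$ has norm $\sum_j|\widehat K(\{j\})|\ge\tau-6$. □

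## C PROOFS FOR PRIVATE TESTING

Constants in this appendix may depend on $L$.

### C.1 THE PRODUCT KERNEL AND THE UPPER BOUNDS

Evaluate (6) at $x_j=U_jV_j/4$, with $0<\lambda\le d^{-1/2}$, and put $t=T/4$. In polar form, $R_\lambda=\varrho\sin\vartheta$, where
$$1\le\varrho\le e^{\lambda^2d/2}\le1+\lambda^2d,\qquad\vartheta=\sum_j\arctan(\lambda x_j),\qquad|\vartheta-\lambda t|\le\lambda^3d/3 .$$
In particular, $|\vartheta|\le\lambda(|t|+1)$. It follows that
$$|R_\lambda|\le2\min\{1,\lambda(|t|+1)\},\qquad|R_\lambda-\lambda t|\le\lambda^3\{2d(|t|+1)+(|t|+1)^3\}.$$
By (5), $\mathbb E_{\mu\nu}[R_\lambda T]\ge\lambda d/(4L)-C\lambda^3d^2$. Hence there is $c_1\in(0,\frac14]$ such that, for $\lambda\le c_1/\sqrt d$,
$$\mathbb E_{\mu\nu}[R_\lambda T]\ge\frac{\lambda d}{8L},\qquad\mathbb E_{\mu\nu}R_\lambda^2\le C\lambda^2d. \tag{C.1}$$

*Proof of Proposition 4.* Expand (6). The null mean is a fixed linear combination, over sets $S$ of odd size, of
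$$\prod_{j\in S}(\mathbb E_\mu Y_j-p_j)\cdot\mathbb E_\nu\prod_{j\in S}(Z_j-g_j).$$
Singleton terms are products of two nuisance errors. All other terms contain at least three. The means therefore form an anchor. Equation (C.1) with $\lambda=c_1/\sqrt d$ bounds the gain below, and $\mathbb E_{\mu\nu}|T|\le L^{1/4}\sqrt d$ bounds it above. □

*Proof of the upper bounds in Theorem 3.* Set $\lambda=c_1\kappa/d$. Then $\|R_\lambda\|_*\le e^{\lambda d}\le r^{1/4}$. Lemma B.3 with $\zeta=\lambda\sqrt d/(16L^2)$ gives a fixed polynomial $K$ with at most $Cd^2\sqrt r$ monomials. At every context, (C.1) implies
$$|K|\le3,\qquad\mathbb E_{\mu\nu}[KT]\ge\frac{\lambda d}{16L},\qquad\mathbb E_{\mu\nu}K^2\le C\lambda^2d .$$

Request the $2d$ coordinate means. Then, for each monomial of $K$, request the conditional means of $\chi_S(U/2)$ and $\chi_S(V/2)$. When $r\ge Cd^4$, this uses at most $r$ regressions. At these values, the centered kernel in (2) is
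$$K^\circ=K-\mathbb E_{\mu\nu}[K\mid Y]-\mathbb E_{\mu\nu}[K\mid Z]+\mathbb E_{\mu\nu}K .$$
This operation is an orthogonal projection in $L^2(\mu\otimes\nu)$ that fixes $T$. Therefore $F=K^\circ/12$ satisfies $|F|\le1$, has null mean zero, and has mean at least $c\theta\kappa$ under the alternative. The density in (1) is at most 2, so the second moment of $F$ is at most $C\kappa^2/d$ under both hypotheses.

For central privacy, add Laplace noise of scale $2/\varepsilon$ to the sum. For local privacy, add it to each term. Reject when the noisy sum exceeds $cm\theta\kappa/2$. The respective variances are at most $Cm\kappa^2/d+8/\varepsilon^2$ and $9m/\varepsilon^2$. Chebyshev's inequality gives both upper bounds. With known marginals, center $R_{c_1/\sqrt d}$ directly. □

### C.2 MIXTURES WITH THE SAME REGRESSIONS

Here $\|\cdot\|_1$ is the total mass of the absolute value of a signed measure, and $T=\langle y,z\rangle$.

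**Lemma C.1.** *Let $\mathcal E,\mathcal E'$ be spaces of functions on $\Omega$, each of dimension at most $s$ and containing all polynomials of degree at most four. Let $\mathcal M,\mathcal M'$ be the sets of laws whose expectations agree with those of $\mu_0$ on $\mathcal E,\mathcal E'$, respectively. If $\theta\le1/(4s^4d^3)$, there are finite mixtures $P,Q$ of products $\mu\otimes\nu$, with $\mu\in\mathcal M$ and $\nu\in\mathcal M'$, such that*
$$\|(1+\theta T)Q-P\|_1\le\theta\{\Lambda(2s)+3\}.$$

*Proof.* Every such product has centered coordinates, $\mathbb ET^2=d$, and $\mathbb ET^4\le3d^2$.

**Points that can carry mass.** Let $A$ consist of those $y$ for which some $\mu^y\in\mathcal M$ has $\mu^y(y)\ge1/(sd)$. The polytope $\mathcal M$ is defined by nonnegativity and at most $s$ linear equations, so each vertex has at most $s$ atoms. Thus $A$ is nonempty, and each vertex gives mass at most $1/d$ to $A^c$. The law $\mu_0$ is a mixture of vertices, so $\mu_0(A^c)\le1/d$. Define $B$ from $\mathcal M'$ in the same way. Cauchy–Schwarz gives
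$$\mathbb E_0[|T|\mathbf 1_{(A\times B)^c}]\le\sqrt2. \tag{C.2}$$

**Duality.** Let $\mathcal W$ be the span of the functions $f(y)g(z)$ on $A\times B$ for which $f\in\mathcal E$ or $g\in\mathcal E'$. Each member, extended by zero, has rank at most $2s$. By Lemma B.2, the functional
$$F\mapsto\theta\,\mathbb E_0[FT\mathbf 1_{A\times B}]$$
has norm at most $\theta\min\{\Lambda(2s),\sqrt d\}$ on $(\mathcal W,\|\cdot\|_\infty)$. By Hahn–Banach, it is represented by a signed measure $\Delta$ on $A\times B$ with the same bound on $\|\Delta\|_1$. Hence
$$D=\theta T\mathbf 1_{A\times B}P_0-\Delta$$
annihilates $\mathcal W$, and $\|D\|_1\le2\theta\sqrt d$.

**Factorization.** Fix a basis of $\mathcal E|_A$, and choose as many points $y_i\in A$ so as to maximize the absolute determinant of the evaluation matrix. Cramer's rule gives $e_i\in\mathcal E|_A$ with $|e_i|\le1$ and $f(y)=\sum_ie_i(y)f(y_i)$ for all $f\in\mathcal E$ and $y\in A$. The measure
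$$\alpha_y=\delta_y-\sum_ie_i(y)\delta_{y_i}$$
is supported on $A$, annihilates $\mathcal E$, and has norm at most $2s$. Construct $\beta_z$ on $B$ in the same way. Then
$$D=\sum_{y,z}D(y,z)\,\alpha_y\otimes\beta_z. \tag{C.3}$$
Indeed, after expansion, each coefficient other than that of the leading term $\delta_y\otimes\delta_z$ is the integral of a member of $\mathcal W$ against $D$.

**Positivity.** Put $\xi=1/(2s^2d)$. For nonzero $\alpha=\alpha_y$, the law $\bar\mu=\sum_{u\in A}|\alpha(u)|\mu^u/\|\alpha\|_1$ belongs to $\mathcal M$ and dominates $\xi|\alpha|$. For $\alpha=0$, take $\bar\mu=\mu_0$. In either case, $\mu^\pm=\bar\mu\pm\xi\alpha$ belongs to $\mathcal M$. Define $\nu^\pm$ from $\beta=\beta_z$ likewise. Then
$$2\xi^2\,\alpha\otimes\beta=\frac{\mu^+\otimes\nu^++\mu^-\otimes\nu^-}{2}-\frac{\mu^+\otimes\nu^-+\mu^-\otimes\nu^+}{2}.$$
Insert this in (C.3), exchanging the two mixtures when $D(y,z)<0$. We obtain $D=w(Q_+-Q_-)$, where $Q_\pm$ are mixtures of the required kind and
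$$w=\frac{\|D\|_1}{2\xi^2}\le4s^4d^{5/2}\theta\le d^{-1/2}.$$

Set $P=(P_0+wQ_+)/(1+w)$ and $Q=(P_0+wQ_-)/(1+w)$. Then
$$(1+w)\{(1+\theta T)Q-P\}=\theta T\mathbf 1_{(A\times B)^c}P_0+\Delta+w\theta TQ_- .$$
The three norms on the right are at most $\sqrt2\,\theta$, $\theta\Lambda(2s)$, and $w\theta\sqrt d\le\theta$. □

### C.3 THE LOWER BOUNDS

*Proof of the lower bounds in Theorem 3.* Suppose a private test separates iid samples from two one-user laws at total variation distance $v$, with a gap of at least $1/4$ in rejection probability.

Under central privacy, replacing one user changes the rejection probability by at most $1-e^{-\varepsilon}\le\varepsilon$. Coordinatewise maximal coupling therefore gives $m\varepsilon v\ge1/4$. Under local privacy, Theorem 1 of Duchi et al. (2018) and the chain rule bound the Kullback–Leibler divergence between transcripts by $4m(e^\varepsilon-1)^2v^2$. With Pinsker's inequality, the two conclusions are
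$$m\ge\frac{c}{\varepsilon v}\quad\text{(central)},\qquad m\ge\frac{c}{\varepsilon^2v^2}\quad\text{(local)}. \tag{C.4}$$

First consider the reference model in which every context has uniform marginals. The regressions are identical under both hypotheses. Here $v\le\theta\sqrt d/2$, and the chi-square divergence is $\theta^2d$. The latter forces $m\ge c/(\theta^2d)$ even without privacy. Together with (C.4), this proves the lower bounds with $\sqrt d$ in place of $\kappa$, including when the marginals are known.

Now fix a successful test with $r$ regressions and $m$ users. Let $N$ be uniform on $J\ge24m^2$ points, and run the test's requests in the reference model. At context $j$, let $\mathcal E_j$ and $\mathcal E'_j$ be spanned by the requested functions on the respective sides and the polynomials of degree at most four. For $r\ge64d^4$, their dimensions are at most $s=2r$, and $\theta\le r^{-5}\le1/(4s^4d^3)$. Lemma C.1 supplies mixtures $P_j$ and $Q_j$.

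Under the null, draw the marginal pair at each context independently from the mixing law of $P_j$. Under the alternative, draw it from the mixing law of $Q_j$ and apply (1). Every realization satisfies (5). By induction over the requests, every realization also returns exactly the reference answers, so the test runs the same private procedure.

Two users share a context with probability at most $m^2/J\le1/24$. Given distinct contexts, the users are independent after averaging over the prior, with laws $P_j$ or $(1+\theta T)Q_j$. Each averaged sample law is therefore within $1/24$ in total variation of the corresponding iid law. The test separates these two iid laws with a gap of at least $1/3-2/24=1/4$, while
$$v\le\tfrac12\theta\{\Lambda(4r)+3\}\le C\theta\log r .$$
Equation (C.4) gives the lower bounds with $\log r$ in place of $\kappa$. Combining the two constructions completes the proof. □
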